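\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dimE}{\dim_{\mathrm{E}}}

\title{Optimistic Value Iteration with Eluder-Size Subsamples}
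\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic value iteration explores by adding a confidence bonus to a regression estimate. With a general function class, the bonus is computed from a subsample of the data, and the complexity of this subsample enters the regret. Known constructions retain $\tO(d\log N_\cF)$ points, where $d$ is the eluder dimension and $N_\cF$ is a covering number, and their analysis also pays for a cover of the state space. Wang, Salakhutdinov and Yang (2020) asked whether the subsample size and the regret can be improved. We answer both questions for finite action sets. We construct valid bonuses from a number of points linear in $d$, and obtain regret $\tO(dH^3\sqrt K\log|\cA|)$ over $K$ episodes of length $H$, on an \emph{arbitrary} state space. Neither covering number appears, and the dependence on $d$ and $K$ is optimal up to logarithms. For $p$-dimensional linear MDPs, a polynomial-time variant has regret $\tO(pH^{5/2}\sqrt{K\log|\cA|})$, with \emph{no burn-in term}. We also prove that subsamples preserving all distances in the class, as used in earlier work, cannot be made smaller in general.
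\end{abstract}

\section{Introduction}

Least-squares value iteration with exploration bonuses is a basic template for reinforcement learning with function approximation \citep{jin2020provably}. It fits one regression per time step, adds a bonus that dominates the regression error, and acts greedily. The difficulty in analyzing it is that the regression target at one step contains the bonus of the next step, and that bonus depends on the data. The standard remedy is a union bound over all possible bonuses. For linear functions in $\R^p$, this yields regret of order $p^{3/2}\sqrt K$, although $p\sqrt K$ is statistically attainable \citep{zanette2020learning}.

For a general class $\cF$, the natural bonus may depend on the whole dataset, so the union bound is not directly available. \citet{wang2020reinforcement} restored it by replacing the dataset with a weighted subsample that approximately preserves the distance between every two functions in $\cF$. Their subsample has $\tO(d\log N_\cF)$ points, and each point is described by an element of a cover of the state-action space, of size $N_\cZ$. The resulting regret is
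\begin{equation}\label{eq:old}
\tO\Big(\mathrm{poly}(H)\cdot d\sqrt{K\,\log N_\cF\,\log N_\cZ}\Big).
\end{equation}
Later algorithms build their bonuses in the same way \citep{kong2021online,agarwal2023voql,zhao2024nearly}. For linear functions this construction keeps $\tO(p^2)$ points, whereas the matrix Chernoff bound shows that $\tO(p)$ suffice. Noting that this tool is unavailable for general classes, \citet{wang2020reinforcement} left an open question: \emph{can the size of the subsample be reduced, and the regret improved?}

In this paper, we remove both covering numbers from \eqref{eq:old} when the action set is finite. The result is optimal in $d$ and $K$ up to logarithmic factors. A different kind of subsample is necessary: we show that $d\log N_\cF$ is essentially the right size if all distances have to be preserved.

\subsection{Problem setting}

We consider an episodic MDP with horizon $H$, a standard Borel state space $\cS$, and a finite action set $\cA$ with $|\cA|\ge2$. Write $\cZ:=\cS\times\cA$. At step $h$, given the current pair $z\in\cZ$, the reward and the next state $(r,s')\in[0,1]\times\cS$ are drawn from an unknown kernel $P_h(\cdot\mid z)$. There are $K\ge2$ episodes. Episode $k$ starts at $s_1^k\sim\mu_k$, where the distributions $\mu_1,\dots,\mu_K$ are arbitrary but fixed in advance. The learner follows a policy $\pi_k$ and observes pairs $z_h^k=(s_h^k,a_h^k)$ and rewards $r_h^k$. With $V_1^\pi$ the value of a policy $\pi$ and $V_1^\star$ the optimal value,
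\[
\Reg(K):=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big).
\]

\paragraph{Function approximation.}
Let $(\cT_hV)(z):=\E_{(r,s')\sim P_h(\cdot\mid z)}[r+V(s')]$. We use the closure assumption of \citet{wang2020reinforcement}.

\begin{assumption}[Closure]\label{asmp:closure}
The learner is given a class $\cF$ of functions $\cZ\to[-B,B]$, with $B\ge1$, such that $\cT_hV\in\cF$ for every $h\in[H]$ and every measurable $V:\cS\to[0,H-h]$.
\end{assumption}

For a finite sequence $D$ of points in $\cZ$, let $\|f\|_D^2:=\sum_{z\in D}f(z)^2$. The \emph{confidence width} at radius $\beta$ is
\[
w(z;D):=\sup\big\{|f(z)-g(z)|:\ f,g\in\cF,\ \|f-g\|_D^2\le\beta\big\}.
\]

\begin{definition}[Eluder dimension, \citealp{russo2013eluder}]
A point $z$ is \emph{$\gamma$-independent} of a sequence $L$ if some $f,g\in\cF$ satisfy $\|f-g\|_L^2\le\gamma^2$ and $|f(z)-g(z)|>\gamma$. We call such a pair a \emph{witness}. A \emph{$\gamma$-eluder sequence} is one in which each point is $\gamma$-independent of its predecessors. The eluder dimension $\dimE(\cF,\alpha)$ is the largest length of a $\gamma$-eluder sequence with $\gamma\ge\alpha$.
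\end{definition}

Throughout, $d\ge1$ is a known integer upper bound on $\dimE(\cF,1/K)$. The notation $\tO$ hides polylogarithmic factors in $B,H,K$, the dimension and the inverse failure probability. We always display $\log|\cA|$. We assume that the suprema and selections below are measurable.

\paragraph{Oracles.}
As in earlier work, we access $\cF$ through least-squares regression and width computations. We need the latter only to test whether a point is $\gamma$-independent of a sequence of at most $d$ points.

\subsection{Why can the covering numbers be avoided?}\label{sec:why}

The two covering numbers in \eqref{eq:old} have different origins, and we treat them separately.

\paragraph{A large width has a single witness.}
The factor $\log N_\cF$ comes from requiring the subsample to be accurate for all pairs of functions. But the statement $w(z;D)>\gamma$ is certified by one pair. Keep each point of $D$ with probability $\gamma^2/(4\beta)$, without reweighting. By Markov's inequality, with probability at least $3/4$ this pair has squared distance at most $\gamma^2$ on the sample. In that case $z$ is $\gamma$-independent of the sample and of each of its subsequences. We may therefore thin the sample to a $\gamma$-eluder sequence, which has at most $d$ points.

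\paragraph{A visited state can be named by the actions that led to it.}
The factor $\log N_\cZ$ is the cost of describing one retained point. Imagine that the environment draws its random seeds for all episodes in advance. The pair $z_h^k$ is then determined by the seeds of episode $k$ and by $h$ actions. Earlier episodes influence it only through those actions, which take at most $H\log_2|\cA|$ bits to write down. The seeds need not be described at all: we condition on them, and set the few corresponding episodes aside in the concentration argument.

\subsection{Contributions and paper organization}

We begin with informal versions of our results. The first concerns the size of the subsample.

\begin{theorem}[Informal]
From any dataset one can select $\tO(d\log(1/\eta))$ points defining a bonus that, at each given point, is valid with probability $1-\eta$. At such points the bonus is also bounded by an envelope whose sum along any $K$ points is $O(\sqrt{d\beta K})$, the usual bound for exact confidence widths.
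\end{theorem}

Our main result uses this bonus inside least-squares value iteration.

\begin{theorem}[Informal]
Under Assumption~\ref{asmp:closure}, an oracle-efficient algorithm has regret $\tO(dH^3\sqrt K\log|\cA|)$ on any state space. Conversely, regret $\Omega(d\sqrt{K/\log d})$ is unavoidable for some classes, even with $H=1$ and at most $d$ actions.
\end{theorem}

The analysis also gives a new guarantee for linear function approximation.

\begin{theorem}[Informal]
For $p$-dimensional linear MDPs, a polynomial-time algorithm has regret $\tO(pH^{5/2}\sqrt{K\log|\cA|})$ for every $K$.
\end{theorem}

Finally, the same saving cannot be obtained by a better analysis of distance-preserving subsamples.

\begin{theorem}[Informal]
For some classes of eluder dimension at most $d$, every weighted subsample that preserves all distances up to a constant factor has $\Omega(d\log|\cF|/\log d)$ points. This can be as large as $\Omega(d^2/\log d)$.
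\end{theorem}

\paragraph{Paper organization.}
Section~\ref{sec:related} reviews further related work. Section~\ref{sec:bonus} constructs the bonus, and Section~\ref{sec:rl} gives upper and lower bounds on the regret. Section~\ref{sec:ext} treats linear MDPs and distance-preserving subsamples. The appendix contains the proofs.

\subsection{Additional related work}\label{sec:related}

Variance-weighted versions of optimistic value iteration attain a leading regret term of $\tO(p\sqrt{H^3K})$ for linear MDPs \citep{he2023nearly,agarwal2023voql}, and analogous terms for general classes with a weighted eluder dimension \citep{agarwal2023voql,zhao2024nearly}. They move the complexity of the bonus into additive terms. These terms are high-degree polynomials in the dimension and, when the bonus is built by subsampling, still depend on the size of the state space. Globally optimistic algorithms avoid bonuses and have regret $\tO(\mathrm{poly}(H)\sqrt{dK\log N_\cF})$ \citep{zanette2020learning,jin2021bellman}. They solve a problem coupling all $H$ steps, for which no polynomial-time method is known even in the linear case.

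The subsamples of \citet{wang2020reinforcement} and \citet{kong2021online} use sensitivity sampling \citep{feldman2011unified}. Its factor $\log N_\cF$ can be removed for linear classes \citep{spielman2011graph} and for $\{0,1\}$-valued classes \citep{brakensiek2025redundancy}. Our lower bound uses functions with three values. The principle that a uniform sample overestimates widths by a small total amount appears, for leverage scores, in \citet{cohen2015uniform}. Our greedy lists are a randomized counterpart of the disjoint subsequences in the analysis of \citet{russo2013eluder}.

Fixing the randomness of the environment in advance is the idea behind trajectory trees \citep{kearns1999approximate} and PEGASUS \citep{ng2000pegasus}. We use it only in the analysis and require no simulator. We combine it with the sample compression argument of \citet{littlestone1986relating}. That argument does not apply to adaptively collected data on its own, since a retained point can carry information about earlier noise.

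\section{Confidence bonuses from eluder-size subsamples}\label{sec:bonus}

We first specify what value iteration needs from a bonus: a short description, validity, and a small sum along the data.

\begin{definition}[Compressed bonus]\label{def:bonus}
Consider a randomized rule that maps a sequence $D$ of at most $K$ points to a function $b:\cZ\to[0,\infty)$. It is an \emph{$(m,\eta,\Xi)$-bonus at radius $\beta$} if there are deterministic maps $\Phi$ and $\bar w$ with the following properties.
\begin{enumerate}
\item[(i)] $b=\Phi(y_1,\dots,y_m)$, where each slot $y_j$ is blank or holds a point of $D$ together with an integer in $[K]$.
\item[(ii)] For every $D$ and $z$, with probability at least $1-\eta$,
\[
\min\{w(z;D),H\}\le b(z)\le\bar w(z;D).
\]
\item[(iii)] Every sequence $z_1,\dots,z_K$ satisfies $\sum_{k=1}^K\bar w\big(z_k;(z_1,\dots,z_{k-1})\big)\le\Xi$.
\end{enumerate}
\end{definition}

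The integers in (i) allow for weights, which we use only in the linear case. Algorithm~\ref{alg:bonus} is our rule for general classes.

\begin{algorithm}[ht]
\caption{Bonus from Eluder-Size Subsamples}\label{alg:bonus}
\begin{algorithmic}[1]
\REQUIRE Sequence $D=(z_1,\dots,z_n)$, radius $\beta\ge H^2$, failure probability $\eta\in(0,1)$.
\STATE Let $\Gamma:=\{2^i/K:\ i=0,1,\dots,\ 2^i/K<H\}$ and $J:=\lceil8\log(|\Gamma|/\eta)\rceil$.
\FOR{each $\gamma\in\Gamma$ and $j\in[J]$, with independent coins}
\STATE Start with an empty list $L_{\gamma,j}$.
\FOR{$i=1,\dots,n$}
\STATE If $z_i$ is $\gamma$-independent of $L_{\gamma,j}$, append it with probability $\rho_\gamma:=\gamma^2/(4\beta)$.
\ENDFOR
\ENDFOR
\STATE Say that $\gamma$ \emph{flags} $z$ if $z$ is $\gamma$-independent of at least $J/2$ of the lists $L_{\gamma,1},\dots,L_{\gamma,J}$.
\STATE \textbf{Return} $b(z):=\max\big(\{1/K\}\cup\{2\gamma:\ \gamma\in\Gamma\text{ flags }z\}\big)$.
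\end{algorithmic}
\end{algorithm}

Let $p_\gamma(z;D)$ be the probability that $z$ is $\gamma$-independent of one list at scale $\gamma$. The majority vote only has to separate two cases.
\begin{itemize}
\item \textbf{Case 1: $p_\gamma(z;D)\ge3/4$.} The point should be flagged. This case includes every point of width greater than $\gamma$.
\item \textbf{Case 2: $p_\gamma(z;D)\le1/4$.} The point should not be flagged.
\end{itemize}
In between, either answer is acceptable. Indeed, a data point outside Case~2 joins a list with probability greater than $\rho_\gamma/4$, and a list cannot grow beyond length $d$. Such points are therefore rare in every sequence.

\begin{theorem}\label{thm:bonus}
For every $\beta\ge H^2$, Algorithm~\ref{alg:bonus} is an $(m,\eta,\Xi)$-bonus at radius $\beta$, with
\[
m=d\,J\,\lceil\log_2(HK)\rceil\qquad\text{and}\qquad\Xi=1+23\sqrt{d\beta K}.
\]
\end{theorem}

The size $m$ involves no covering number. It also does not depend on $\beta$, so we are free to choose $\beta$ as a function of $m$.

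\section{Guarantees for reinforcement learning}\label{sec:rl}

We bound the regret of value iteration with compressed bonuses in Section~\ref{sec:upper}, and give a matching lower bound in $d$ and $K$ in Section~\ref{sec:lower}.

\subsection{Regret without covering numbers}\label{sec:upper}

Algorithm~\ref{alg:lsvi} is least-squares value iteration in which the bonus is drawn afresh in each episode.

\begin{algorithm}[ht]
\caption{Optimistic Value Iteration with Compressed Bonuses}\label{alg:lsvi}
\begin{algorithmic}[1]
\REQUIRE Class $\cF$ and a bonus rule.
\FOR{episode $k=1,\dots,K$}
\STATE Set $V_{H+1}^k:=0$.
\FOR{$h=H,\dots,1$}
\STATE Find $f_h^k\in\cF$ minimizing $\sum_{i<k}\big(f(z_h^i)-r_h^i-V_{h+1}^k(s_{h+1}^i)\big)^2$ up to additive error $1$.
\STATE Obtain $b_h^k$ by applying the bonus rule, with fresh coins, to $D_h^k:=(z_h^1,\dots,z_h^{k-1})$.
\STATE Set $Q_h^k:=\min\big\{\max\{f_h^k,0\}+b_h^k,\ H-h+1\big\}$ and $V_h^k(\cdot):=\max_{a}Q_h^k(\cdot,a)$.
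\ENDFOR
\STATE Play the policy $\pi_k$ that is greedy with respect to $Q_1^k,\dots,Q_H^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next proposition formalizes the second idea of Section~\ref{sec:why}. Each retained point costs $\log(2K^2|\cA|^H)$ in the confidence radius, whatever the state space.

\begin{proposition}\label{prop:regret}
Suppose Assumption~\ref{asmp:closure} holds and $\cF$ has a $(1/K)$-cover of size at most $N$ in the supremum norm. For $m\ge1$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\iota:=m\log\big(2K^2|\cA|^H\big)+3\log N+\log\frac H\delta,\qquad
\beta:=70H^2\iota,\qquad
\eta:=\frac{\delta}{KH|\cA|^H}.
\end{equation}
If Algorithm~\ref{alg:lsvi} uses an $(m,\eta,\Xi)$-bonus at radius $\beta$, then with probability at least $1-3\delta$,
\[
\Reg(K)\le2H\,\Xi+2H^2\sqrt{2K\log(1/\delta)}.
\]
\end{proposition}

In \eqref{eq:params}, $\log N$ is added to the cost of the subsample instead of multiplying it. Since one may always take $N=\lceil2BK\sqrt d\,\rceil^d$ (Lemma~\ref{lm:cover}), this term is absorbed, and we obtain our main theorem.

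\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asmp:closure} holds. Run Algorithm~\ref{alg:lsvi} with the bonus of Algorithm~\ref{alg:bonus} and the parameters \eqref{eq:params}, where $N=\lceil2BK\sqrt d\,\rceil^d$ and $m$ is as in Theorem~\ref{thm:bonus}. With probability at least $1-3\delta$,
\[
\Reg(K)=O\Big(dH^2\Big(H\log|\cA|+\log\frac{dBHK}{\delta}\Big)\sqrt{K\log(HK)}\Big).
\]
Each bonus is determined by $\tO(dH\log|\cA|)$ data points.
\end{theorem}

We compare this bound with earlier ones.
\begin{itemize}
\item \textbf{Comparison to \citet{wang2020reinforcement} and \citet{kong2021online}.} Up to polynomial factors in $H$, the term $\sqrt{\log N_\cF\log N_\cZ}$ in \eqref{eq:old} is replaced by $\log|\cA|$. If $d$, $\log N_\cF$ and $\log N_\cZ$ are all of order $p$, as for linear functions, the dependence on the dimension drops from $p^2$ to $p$.
\item \textbf{Scope.} The theorem requires finitely many actions, and initial distributions that do not react to the learner. We do not claim an optimal dependence on $H$: variance-weighted algorithms have a better one once $K$ is large enough for their additive terms to be negligible. When $\log N_\cF$ is much smaller than $d$, their leading term and the bound for global optimism are also smaller than ours.
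\end{itemize}

\paragraph{Computational efficiency.}
An episode uses $H$ regressions. Building a bonus takes at most $KJ|\Gamma|$ independence tests, and evaluating it at a point takes $J|\Gamma|$. Each $Q_h^k$ is evaluated at no more than $K|\cA|$ points. Hence an episode uses $O(HK|\cA|J|\Gamma|)$ tests, each on a list of at most $d$ points.

\subsection{Optimal dependence on the eluder dimension}\label{sec:lower}

The classical $\Omega(p\sqrt K)$ lower bound for linear bandits uses action sets of at least exponential size \citep{dani2008stochastic}, so it does not show that Theorem~\ref{thm:main} is tight. For nonlinear classes, few actions suffice.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $q\ge64$ be an integer, let $\ell:=\lfloor q/\log q\rfloor$, and let $K$ be a positive multiple of $\ell q$. There is a class $\cF$ of $[0,1]$-valued functions, on $\ell$ states and $q$ actions, with $\dimE(\cF,\alpha)\le Cq$ for all $\alpha>0$, such that every learner has
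\[
\E[\Reg(K)]\ge c\,q\sqrt{K/\log q}
\]
on some instance with $H=1$ that satisfies Assumption~\ref{asmp:closure}.
\end{theorem}

\section{Extensions}\label{sec:ext}

We specialize the analysis to linear MDPs in Section~\ref{sec:linear}, and return to distance-preserving subsamples in Section~\ref{sec:distances}.

\subsection{Linear MDPs without burn-in}\label{sec:linear}

Let $\phi:\cZ\to\R^p$ be a known feature map with $\|\phi(z)\|_2\le1$, and let $\cF=\{\langle\phi(\cdot),\theta\rangle:\|\theta\|_2\le B\}$. The linear MDPs of \citet{jin2020provably} satisfy Assumption~\ref{asmp:closure} with $B=2H\sqrt p$. For this class we use the usual elliptical bonus, computed from $O(p\log(2p))$ points chosen by leverage score sampling (Appendix~\ref{app:ext}). This bonus is valid at all points simultaneously, which saves a factor $\sqrt{H\log|\cA|}$.

\begin{theorem}\label{thm:linear}
Suppose the linear class $\cF$ satisfies Assumption~\ref{asmp:closure}. There is a bonus rule with which Algorithm~\ref{alg:lsvi} runs in expected time polynomial in $p,H,K,|\cA|$ and $\log(B/\delta)$ and, with probability at least $1-3\delta$, has
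\[
\Reg(K)=\tO\big(pH^{5/2}\sqrt{K\log|\cA|}\big).
\]
\end{theorem}

To our knowledge, this is the first polynomial-time guarantee on general state spaces that is nearly linear in $p$ for every $K$. For constant $H$ and $|\cA|$, the average regret falls below a given constant after $\tO(p^2)$ episodes. The bound of \citet{jin2020provably} needs order $p^3$ episodes for this, and the additive terms of \citet{he2023nearly} and \citet{agarwal2023voql} need more.

\subsection{Subsamples that preserve all distances}\label{sec:distances}

Given a sequence $D$, call $\nu:\cZ\to[0,\infty)$ a \emph{$(\kappa,\lambda)$-approximation} of $D$ if, for all $f,g\in\cF$,
\begin{equation}\label{eq:approx}
\frac1\kappa\|f-g\|_D^2-\lambda\ \le\ \sum_z\nu(z)\big(f(z)-g(z)\big)^2\ \le\ \kappa\|f-g\|_D^2+\lambda.
\end{equation}
Sensitivity sampling gives such an approximation, with constant $\kappa$ and small $\lambda$, supported on $\tO(d\log N_\cF)$ points. No method can do substantially better in general, even with access to the whole dataset.

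\begin{theorem}\label{thm:distances}
There is a universal constant $C$ with the following property. Let $\kappa\ge1$ and $\lambda\ge0$, and let $q\ge64\kappa^2$ and $1\le\ell\le q/\log q$ be integers. There are a sequence $D$ and a class $\cF$, with $\log|\cF|\le\ell\log(eq)$ and $\dimE(\cF,\alpha)\le Cq$ for all $\alpha>0$, such that every $(\kappa,\lambda)$-approximation of $D$ is supported on at least $\ell q/(32\kappa^2)$ points.
\end{theorem}

\appendix

\section{Eluder dimension and covering numbers}

The first lemma is elementary. For binary classes, the relation between eluder dimension and cardinality is studied by \citet{hanneke2024star}.

\begin{lemma}\label{lm:cover}
The class $\cF$ has a $(1/K)$-cover in the supremum norm of size at most $\lceil2BK\sqrt d\,\rceil^d$.
\end{lemma}

\begin{proof}
Let $L$ be a longest $(1/K)$-eluder sequence, so that $|L|\le d$. No point is $(1/K)$-independent of $L$. Hence $\|f-g\|_L\le1/K$ implies $\|f-g\|_\infty\le1/K$ for $f,g\in\cF$. Partition $[-B,B]^{|L|}$ into at most $\lceil2BK\sqrt d\,\rceil^d$ cubes of side at most $1/(K\sqrt d)$. For each cube that contains the restriction to $L$ of some function in $\cF$, select one such function. The selected functions form a cover.
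\end{proof}

Both lower bounds use the following class. Each function has $\ell$ spikes of height $1$, at arbitrary positions, and a low random background. The background carries about as much squared mass as the spikes, which is enough to rule out long eluder sequences.

\begin{lemma}\label{lm:hard}
Let $q\ge64$ and $\ell\ge1$ be integers, and let $\cZ=[\ell]\times[q]$. There are functions $f_U$, indexed by the subsets $U\subseteq\cZ$ of size $\ell$, such that $f_U=1$ on $U$ and $f_U\in\{0,q^{-1/2}\}$ outside $U$, and such that the class $\{f_U\}$ has eluder dimension $O(q+\ell\log q)$ at every scale.
\end{lemma}

\begin{proof}
Let $n:=\ell q$ and $M:=\binom n\ell\le(eq)^\ell$. Draw independent uniform vectors $\zeta_U\in\{0,1\}^\cZ$, and set $f_U(z):=q^{-1/2}\zeta_U(z)$ for $z\notin U$. Define
\[
t:=\lceil32\log n\rceil,\qquad r:=\big\lceil\max\{4(q+2\ell),\ 64\log M,\ 2t^2\}\big\rceil=O(q+\ell\log q).
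\]
For a set $X\subseteq\cZ$ of size $r$, form a graph on the indices by joining $U\ne U'$ whenever $f_U$ and $f_{U'}$ differ on at most $q$ points of $X$. An edge requires $\zeta_U\oplus\zeta_{U'}$ to have at most $q+2\ell\le r/4$ ones on $X$. By Hoeffding's inequality, this has probability at most $e^{-r/8}$. Along the edges of any fixed forest, the vectors $\zeta_U\oplus\zeta_{U'}$ are independent. Therefore the probability that the graph of some $X$ contains a forest with $t$ edges is at most
\[
n^rM^{2t}e^{-rt/8}\le e^{rt/32}\,e^{rt/32}\,e^{-rt/8}<1.
\]
Fix an outcome with no such forest. Each graph then has fewer than $2t$ non-isolated vertices, and thus fewer than $2t^2\le r$ edges.

Suppose there is a $\gamma$-eluder sequence of length $2r$. Its points are distinct, and $\gamma<1$ because the functions take values in $[0,1]$. Let $X$ consist of its first $r$ points. Every nonzero difference of function values is at least $q^{-1/2}$ in absolute value. So the witness of each of the last $r$ points differs on at most $q$ points of $X$, and is an edge of the graph of $X$. These $r$ edges are distinct: once a pair has served as a witness, its squared distance on the sequence exceeds $\gamma^2$. This is a contradiction.
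\end{proof}

\section{Concentration results}

We collect three standard facts. The first follows from Hoeffding's lemma and Ville's inequality.

\begin{lemma}\label{lm:martingale}
Let $(\mathfrak G_i)$ be a filtration. Suppose $x_i$ is $\mathfrak G_i$-measurable and $\xi_i$ is $\mathfrak G_{i+1}$-measurable. Suppose that, given $\mathfrak G_i$, the variable $\xi_i$ has mean zero and lies in an interval of length $R$. For any $\tau,u>0$, with probability at least $1-e^{-u}$, for all $k$,
\[
\sum_{i\le k}\xi_ix_i\le\frac{\tau R^2}{8}\sum_{i\le k}x_i^2+\frac u\tau.
\]
\end{lemma}

\begin{lemma}[Matrix Chernoff bound, \citealp{tropp2012user}]\label{lm:chernoff}
Let $X_i$ be finitely many independent positive semidefinite $p\times p$ matrices with $\|X_i\|\le1/c$ and $\sum_i\E X_i=I$. Then $\frac12I\preceq\sum_iX_i\preceq\frac32I$ with probability at least $1-2pe^{-c/12}$.
\end{lemma}

\begin{lemma}[Elliptical potential, \citealp{abbasi2011improved}]\label{lm:elliptical}
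Let $\phi_1,\dots,\phi_K\in\R^p$ have norm at most $1$, and let $\Sigma_k:=B^{-2}I+\sum_{i<k}\phi_i\phi_i^\top$. Then
\[
\sum_{k=1}^K\min\{1,\phi_k^\top\Sigma_k^{-1}\phi_k\}\le2p\log(1+KB^2).
\]
\end{lemma}

\section{Proofs of results in Section~\ref{sec:bonus}}

\begin{proof}[Proof of Theorem~\ref{thm:bonus}]
We verify the three parts of Definition~\ref{def:bonus}, with
\[
\bar w(z;D):=\max\big(\{1/K\}\cup\{2\gamma:\ \gamma\in\Gamma,\ p_\gamma(z;D)>1/4\}\big).
\]
Note that $\rho_\gamma\le1$, since $\gamma<H$ and $\beta\ge H^2$.

\textbf{Part (i).} Each list $L_{\gamma,j}$ is a $\gamma$-eluder sequence with $\gamma\ge1/K$, so it has at most $d$ points. There are $J|\Gamma|$ lists, where $|\Gamma|=\lceil\log_2(HK)\rceil$, and they determine $b$. We reserve $d$ slots for each list.

\textbf{Part (ii).} Fix $D$ and $z$. Call a scale $\gamma$ \emph{wrong} if $p_\gamma(z;D)\ge3/4$ and $\gamma$ does not flag $z$, or if $p_\gamma(z;D)\le1/4$ and $\gamma$ flags $z$. By Hoeffding's inequality, each scale is wrong with probability at most $e^{-J/8}\le\eta/|\Gamma|$. Suppose that no scale is wrong. Then $b(z)\le\bar w(z;D)$ by the definition of $\bar w$.

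Let $v:=\min\{w(z;D),H\}$. If $v\le1/K$, then $v\le b(z)$. Otherwise there is $\gamma\in\Gamma$ with $\gamma<v\le2\gamma$. Choose $f,g\in\cF$, depending only on $D$ and $z$, such that $\|f-g\|_D^2\le\beta$ and $|f(z)-g(z)|>\gamma$. Each element of $D$ enters a given list $L$ at this scale with probability at most $\rho_\gamma$, so
\[
\E\|f-g\|_L^2\le\rho_\gamma\beta=\gamma^2/4.
\]
By Markov's inequality, $(f,g)$ witnesses that $z$ is $\gamma$-independent of $L$ with probability at least $3/4$. Thus $p_\gamma(z;D)\ge3/4$, the scale $\gamma$ flags $z$, and $b(z)\ge2\gamma\ge v$.

\textbf{Part (iii).} Fix $z_1,\dots,z_K$ and write $D_k:=(z_1,\dots,z_{k-1})$. Build one list at scale $\gamma$ from the entire sequence. Just before $z_k$ is examined, this list has the law of a list built from $D_k$. So $z_k$ is appended with probability $\rho_\gamma p_\gamma(z_k;D_k)$. The final length is at most $d$, and taking expectations gives $\sum_kp_\gamma(z_k;D_k)\le d/\rho_\gamma$. Consequently,
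\[
\big|\{k:\ \bar w(z_k;D_k)=2\gamma\}\big|\le\frac{4d}{\rho_\gamma}=\frac{16d\beta}{\gamma^2}.
\]
For any $\gamma_0>0$, separating the scales at $\gamma_0$ and summing a geometric series yields
\[
\sum_{k=1}^K\bar w(z_k;D_k)\le1+2\gamma_0K+\sum_{\gamma\in\Gamma,\,\gamma>\gamma_0}\frac{32d\beta}{\gamma}\le1+2\gamma_0K+\frac{64d\beta}{\gamma_0}.
\]
With $\gamma_0=\sqrt{32d\beta/K}$, the right-hand side is at most $1+23\sqrt{d\beta K}$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:rl}}

We first fix a realization of the environment. A probability kernel into a standard Borel space can be written as a measurable function of its argument and a uniform random variable \citep[Lemma~3.22]{kallenberg2002foundations}. Without changing the law of the interaction, we may thus assume that
\[
s_1^k=\Psi_0^k(\omega_0^k),\qquad(r_h^k,s_{h+1}^k)=\Psi_h(z_h^k,\omega_h^k),
\]
for fixed maps $\Psi_0^k$ and $\Psi_h$. The \emph{seeds} $\omega_h^k$ are uniform on $[0,1]$, and are independent of one another and of the learner's coins. Write $\omega^k:=(\omega_0^k,\dots,\omega_H^k)$.

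For $\mathbf a\in\cA^h$, let $z_h^k[\mathbf a]$ be the pair obtained at step $h$ by playing the actions $\mathbf a$ with the seeds $\omega^k$. We call these pairs the \emph{nodes} of episode $k$ at step $h$. Each node is a function of $\omega^k$ alone. Any policy run with these seeds visits only nodes. In particular, $z_h^k=z_h^k[(a_1^k,\dots,a_h^k)]$.

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
We work with two good events. By Lemma~\ref{lm:regression} below, with probability at least $1-\delta$ we have $\|f_h^k-\cT_hV_{h+1}^k\|_{D_h^k}^2\le\beta$ for all $k$ and $h$. Since $\cT_hV_{h+1}^k\in\cF$, this implies
\begin{equation}\label{eq:good1}
|f_h^k(z)-(\cT_hV_{h+1}^k)(z)|\le w(z;D_h^k)\qquad\text{for all }k,h,z.
\end{equation}
Next, condition on $\omega^1,\dots,\omega^k$ and on the coins of the episodes before $k$. This fixes $D_h^k$ and all nodes of episode $k$, while the coins of episode $k$ remain fresh. There are at most $|\cA|^H$ nodes per step. By Definition~\ref{def:bonus}(ii) and the choice of $\eta$, with probability at least $1-\delta$,
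\begin{equation}\label{eq:good2}
\min\{w(z;D_h^k),H\}\le b_h^k(z)\le\bar w(z;D_h^k)\qquad\text{for all }k,h\text{ and all nodes }z=z_h^k[\mathbf a].
\end{equation}

Define the residual $e_h^k:=Q_h^k-\cT_hV_{h+1}^k$. Both terms take values in $[0,H-h+1]$, so $|e_h^k|\le H$ always. Let $\tilde f$ be the projection of $f_h^k$ onto this interval, so that $Q_h^k=\min\{\tilde f+b_h^k,H-h+1\}$. Under \eqref{eq:good1} and \eqref{eq:good2}, every node $z=z_h^k[\mathbf a]$ satisfies
\[
|\tilde f(z)-(\cT_hV_{h+1}^k)(z)|\le\min\{w(z;D_h^k),H\}\le b_h^k(z),
\]
and hence
\begin{equation}\label{eq:residual}
0\le e_h^k(z)\le2\bar w(z;D_h^k).
\end{equation}

We now decompose the regret. For any policy $\pi$ started at $s_1$, telescoping gives
\[
V_1^k(s_1)-V_1^\pi(s_1)=\sum_{h=1}^H\E_\pi\big[V_h^k(s_h)-Q_h^k(z_h)\big]+\sum_{h=1}^H\E_\pi\big[e_h^k(z_h)\big].
\]
The first sum is nonnegative, and it vanishes for $\pi=\pi_k$. Let $z_h^{\star k}$ be the nodes visited by a fixed deterministic optimal policy run with the seeds $\omega^k$, and set
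\[
X_k:=\sum_{h=1}^H\big(e_h^k(z_h^k)-e_h^k(z_h^{\star k})\big)\in[-2H^2,2H^2].
\]
Let $\mathfrak H_k$ be generated by $\omega^1,\dots,\omega^{k-1}$, by $\omega_0^k$, and by the coins of episodes $1,\dots,k$. Applying the identity to both policies shows that
\[
V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\le\E[X_k\mid\mathfrak H_k].
\]
The variable $X_k$ is $\mathfrak H_{k+1}$-measurable. Apply Lemma~\ref{lm:martingale} with $\xi_k=\E[X_k\mid\mathfrak H_k]-X_k$, $x_k=1$ and $R=4H^2$, and optimize $\tau$. With probability at least $1-\delta$,
\[
\Reg(K)\le\sum_{k=1}^KX_k+2H^2\sqrt{2K\log(1/\delta)}.
\]
Finally, \eqref{eq:residual} and Definition~\ref{def:bonus}(iii) give $\sum_kX_k\le2\sum_h\sum_k\bar w(z_h^k;D_h^k)\le2H\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda:=H\log|\cA|+\log(dBHK/\delta)$. The choice of $\eta$ gives $J=O(\Lambda)$, so $m=O(d\Lambda\log(HK))$. By Lemma~\ref{lm:cover}, the stated $N$ is admissible, and $\log N=O(d\Lambda)$. Therefore $\beta=O(dH^2\Lambda^2\log(HK))$. Theorem~\ref{thm:bonus} gives $\Xi=O\big(dH\Lambda\sqrt{K\log(HK)}\big)$, and Proposition~\ref{prop:regret} completes the proof.
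\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\cS=[\ell]$, $\cA=[q]$ and $\cF=\{\frac12+\varepsilon f_U\}$, with the functions of Lemma~\ref{lm:hard} and
\[
\varepsilon^2:=\frac{\ell q}{1056K}.
\]
Then $\varepsilon<1/2$, and $\cF$ has eluder dimension $O(q+\ell\log q)=O(q)$ at every scale. The initial states cycle through $[\ell]$, so each occurs $K/\ell$ times. Choose a \emph{good} action $a_s$ for each state, independently and uniformly, and let $U:=\{(s,a_s):s\in[\ell]\}$. Rewards are Bernoulli with mean $\frac12+\varepsilon f_U$. Assumption~\ref{asmp:closure} holds, since for $H=1$ it concerns only $V=0$. Let $\P$ be the joint law of $U$ and the interaction.

Set $t_0:=32K/(\ell q)$, an integer. Say that a pair is \emph{tested} once it has been played $t_0$ times. At most $q/32$ pairs are tested in each state. Let $G$ be the event that at least $\ell/2$ good pairs are tested.

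We compare $\P$ with a law $\Q$ under which $U$ has the same distribution and every reward is a fair coin, except that a good pair has mean $\frac12+\varepsilon$ after it has been tested. To analyze $\Q$, reveal at the moment of each test whether the pair is good. Given these answers, the rewards carry no further information about $U$. So a good action that has not yet been found is uniform over the untested actions of its state, and each test succeeds with conditional probability at most $2/q$. There are at most $\ell q/32$ tests, so the number $Y$ of successes satisfies
\[
\E_\Q\,e^Y\le\Big(1+\frac{2(e-1)}q\Big)^{\ell q/32}\le e^{\ell/8}.
\]
By Markov's inequality, $\Q(G)\le e^{-3\ell/8}$.

The reward means under $\P$ and $\Q$ differ by $\varepsilon$ in at most $\ell t_0$ rounds, and by at most $\varepsilon/\sqrt q$ in the others. Whenever they differ, the mean under $\Q$ is $1/2$. The chain rule and the bound $\KL(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$ give
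\[
\KL(\P\,\|\,\Q)\le4\varepsilon^2\Big(\ell t_0+\frac Kq\Big)=\frac{132\,\varepsilon^2K}{q}=\frac\ell8.
\]
By data processing, $\P(G)\log(1/\Q(G))\le\KL(\P\,\|\,\Q)+\log2$. Since $\ell\ge6$, it follows that $\P(G)\le2/3$.

Outside $G$, at least $\ell/2$ states have their good action played fewer than $t_0\le K/(2\ell)$ times. At least $K/4$ rounds then use another action, each with a gap of at least $7\varepsilon/8$. Averaged over $U$, the expected regret is therefore at least $7\varepsilon K/96=\Omega(\sqrt{\ell qK})$. Some fixed $U$ attains this bound.
\end{proof}

\subsection{Supporting lemma}

\begin{lemma}\label{lm:regression}
In the setting of Proposition~\ref{prop:regret}, with probability at least $1-\delta$,
\[
\|f_h^k-\cT_hV_{h+1}^k\|_{D_h^k}^2\le\beta\qquad\text{for all }k\in[K]\text{ and }h\in[H].
\]
\end{lemma}

\begin{proof}
Fix $h$. We show that the claim fails for this $h$ with probability at most $\delta/H$. For $V:\cS\to[0,H-h]$, define
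\[
\xi_i(V):=r_h^i+V(s_{h+1}^i)-(\cT_hV)(z_h^i).
\]
Since $r_h^i+V(s_{h+1}^i)\in[0,H]$, we have $|\xi_i(V)|\le H$.

\textbf{Step 1: Coding the regression targets.}
Suppose $h<H$. A \emph{code} $c$ consists of $m$ slots. Each is blank or holds a triple $(i,\mathbf a,n)\in[K]\times\cA^{h+1}\times[K]$. There are at most $(2K^2|\cA|^H)^m$ codes, and the set of codes is not random. Let $I(c)$ be the set of episodes named in $c$, so that $|I(c)|\le m$.

Define $b_c$ by replacing each triple with $(z_{h+1}^i[\mathbf a],n)$ and applying $\Phi$. The random function $b_c$ depends only on the seeds $(\omega^i)_{i\in I(c)}$. By Definition~\ref{def:bonus}(i), every bonus $b_{h+1}^k$ used by the algorithm equals $b_c$ for some code $c$, namely the one recording the actions that were actually played.

Let $\cG$ be the cover of $\cF$. For $g\in\cG$, set
\[
V_{c,g}(s):=\max_a\min\big\{\max\{g(s,a),0\}+b_c(s,a),\ H-h\big\}.
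\]
For every $k$, there is then a pair $(c,g)$ with $\|V_{h+1}^k-V_{c,g}\|_\infty\le1/K$. When $h=H$, the same holds with a single blank code and $V_{c,g}:=0$.

\textbf{Step 2: Concentration for a fixed code.}
Fix a code $c$ and functions $g,g_1,g_2\in\cG$, and let $\Delta':=g_1-g_2$. Let $\mathfrak G_i$ be generated by all the learner's coins, the seeds $\omega^j$ for $j\in I(c)\cup[i-1]$, and $\omega_0^i,\dots,\omega_{h-1}^i$. This is a filtration. Both $V_{c,g}$ and $z_h^i$ are $\mathfrak G_i$-measurable, and $\xi_i(V_{c,g})$ is $\mathfrak G_{i+1}$-measurable.

For $i\notin I(c)$, the seed $\omega_h^i$ is independent of $\mathfrak G_i$. This remains true when $I(c)$ contains episodes later than $i$, because we condition on their seeds and not on their states. Given $\mathfrak G_i$, the variable $\xi_i(V_{c,g})$ thus has mean zero and lies in an interval of length $H$. Apply Lemma~\ref{lm:martingale} to the indices outside $I(c)$, with $\tau=1/(2H^2)$ and $u=\iota$. With probability at least $1-e^{-\iota}$, for all $k$,
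\[
\sum_{i<k,\ i\notin I(c)}\xi_i(V_{c,g})\Delta'(z_h^i)\le\frac1{16}\sum_{i<k,\ i\notin I(c)}\Delta'(z_h^i)^2+2H^2\iota.
\]
For $i\in I(c)$, we use the deterministic bound $\xi_i(V_{c,g})\Delta'(z_h^i)\le\Delta'(z_h^i)^2/16+4H^2$. Since $|I(c)|\le m\le\iota$,
\begin{equation}\label{eq:fixedcode}
\sum_{i<k}\xi_i(V_{c,g})\Delta'(z_h^i)\le\frac1{16}\|\Delta'\|_{D_h^k}^2+6H^2\iota.
\end{equation}
By a union bound and the definition of $\iota$, with probability at least $1-\delta/H$ this holds for all $(c,g,g_1,g_2)$ and all $k$.

\textbf{Step 3: The least-squares error.}
Work on this event and fix $k$. Write $V:=V_{h+1}^k$, $\Delta:=f_h^k-\cT_hV$ and $\|\cdot\|:=\|\cdot\|_{D_h^k}$. Since $\cT_hV\in\cF$, the near-optimality of $f_h^k$ gives
\begin{equation}\label{eq:basic}
\|\Delta\|^2\le2\sum_{i<k}\xi_i(V)\Delta(z_h^i)+1.
\end{equation}
Choose $(c,g)$ as in Step~1, and choose $g_1,g_2\in\cG$ within $1/K$ of $f_h^k$ and $\cT_hV$, respectively. Then $|\xi_i(V)-\xi_i(V_{c,g})|\le2/K$ and $\|\Delta-\Delta'\|_\infty\le2/K$. Hence
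\begin{align*}
\sum_{i<k}\xi_i(V)\Delta(z_h^i)
&\le\sum_{i<k}\xi_i(V_{c,g})\Delta'(z_h^i)+\frac2K\sum_{i<k}|\Delta'(z_h^i)|+2H\\
&\le\frac18\|\Delta'\|^2+6H^2\iota+\frac{16}K+2H\\
&\le\frac14\|\Delta\|^2+6H^2\iota+\frac{17}K+2H.
\end{align*}
The second line uses \eqref{eq:fixedcode} and $xy\le x^2/16+4y^2$. The third uses $\|\Delta'\|^2\le2\|\Delta\|^2+8/K$. Substituting into \eqref{eq:basic}, and using $K\ge2$ and $\iota\ge1$, we conclude that
\[
\|\Delta\|^2\le24H^2\iota+8H+36\le\beta.\qedhere
\]
\end{proof}

\section{Proofs of results in Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The bonus rule uses leverage score sampling \citep{spielman2011graph} with integer weights. Given $D=(z_1,\dots,z_n)$ with $n\le K$, let $\phi_i:=\phi(z_i)$ and $c:=12\log(8p)$, and define
\[
\Sigma:=B^{-2}I+\sum_i\phi_i\phi_i^\top,\qquad
\tau_i:=\phi_i^\top\Sigma^{-1}\phi_i,\qquad
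n_i:=\min\big\{K,\max\{1,\lfloor1/(c\tau_i)\rfloor\}\big\},
\]
with $n_i:=K$ if $\tau_i=0$. Keep each $z_i$ independently with probability $1/n_i$, and let
\[
\widehat\Sigma:=B^{-2}I+\sum_{i\text{ kept}}n_i\phi_i\phi_i^\top.
\]
We have $1/n_i\le1/K+2c\tau_i$ and $\sum_i\tau_i\le p$. By Markov's inequality, at most $m:=\lceil2+4cp\rceil$ points are kept with probability at least $1/2$.

The matrix $\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}$ has mean $I$. Its random summands are those with $n_i\ge2$, and they have norm at most $n_i\tau_i\le1/c$. Its deterministic summands can be split into pieces of norm at most $1/c$. By Lemma~\ref{lm:chernoff}, $\frac12\Sigma\preceq\widehat\Sigma\preceq\frac32\Sigma$ with probability at least $3/4$.

Both conditions can be checked, so we resample until they hold. This takes at most four attempts in expectation. We then return
\[
b(z):=\min\big\{H,\ \sqrt{3\beta}\,\|\phi(z)\|_{\widehat\Sigma^{-1}}\big\}.
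\]
Part (i) of Definition~\ref{def:bonus} is immediate. If two functions of $\cF$, with parameters $\theta$ and $\theta'$, are at squared distance at most $\beta$ on $D$, then $\|\theta-\theta'\|_\Sigma^2\le\beta+4\le2\beta$. So $w(z;D)\le\sqrt{2\beta}\,\|\phi(z)\|_{\Sigma^{-1}}$. Since $\beta\ge H^2$, the spectral bounds give, for every $z$,
\[
\min\{w(z;D),H\}\le b(z)\le\bar w(z;D):=\sqrt{6\beta}\,\min\{1,\|\phi(z)\|_{\Sigma^{-1}}\}.
\]
This is part (ii), with failure probability zero. By Cauchy--Schwarz and Lemma~\ref{lm:elliptical}, part (iii) holds with $\Xi=\sqrt{12\beta pK\log(1+KB^2)}$.

The class has a $(1/K)$-cover of size at most $N=(1+2BK)^p$, so \eqref{eq:params} gives $\beta=\tO(pH^3\log|\cA|)$. The regret bound now follows from Proposition~\ref{prop:regret}. Each regression is a least-squares problem over a Euclidean ball, and the remaining operations are matrix computations and maximizations over $\cA$. The expected running time is therefore polynomial.
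\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distances}]
Let $\cF=\{f_U\}$ be the class of Lemma~\ref{lm:hard}. It has at most $(eq)^\ell$ members and eluder dimension $O(q)$. Let $D$ contain each point of $\cZ$ exactly $R$ times, where $R\ge\max\{1,2\kappa\lambda\}$ is an integer. Let $\nu$ satisfy \eqref{eq:approx}, with support size $m$ and total weight $W$.

We first show that $W$ is large. Draw $U$ and $U'$ independently and uniformly, and let $v(z):=\E(f_U(z)-f_{U'}(z))^2$. A point lies in exactly one of $U,U'$ with probability $\frac2q(1-\frac1q)$. In that case the squared difference lies in $[3/4,1]$, and otherwise it is at most $1/q$. Hence $1/q\le v(z)\le3/q$ for all $z$. Averaging the left inequality of \eqref{eq:approx} gives
\[
\frac{3W}q\ge\frac{R\ell}\kappa-\lambda\ge\frac{R\ell}{2\kappa},\qquad\text{so}\qquad W\ge\frac{R\ell q}{6\kappa}.
\]

Now let $U$ consist of $\ell$ points of largest weight, and let $U'$ be any set of $\ell$ points disjoint from $U$. The weight of $U$ is at least $W\ell/\max\{m,\ell\}$. Also $\|f_U-f_{U'}\|_D^2\le R(2\ell+\ell q/q)=3R\ell$. The right inequality of \eqref{eq:approx} gives
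\[
\frac34\cdot\frac{W\ell}{\max\{m,\ell\}}\le3\kappa R\ell+\lambda\le4\kappa R\ell.
\]
Combining the two displays, $\max\{m,\ell\}\ge\ell q/(32\kappa^2)$. The right-hand side is at least $2\ell$, so $m\ge\ell q/(32\kappa^2)$.
\end{proof}

\end{document}
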